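# THE BEST TRIANGULAR SPLITTING FOR SYMMETRIC POSITIVE DEFINITE LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mangasarian's iteration for the problem $Mx+q\ge0$, $x\ge0$, $x^T(Mx+q)=0$ contains a strictly triangular matrix $K$ which is free apart from a definiteness condition. The best $K$ is determined here for every symmetric positive definite $M$, the order of the unknowns being fixed. Let $\theta$ be the least angle, in the inner product of $M$, between a vector supported on an initial segment of the coordinates and one supported on the rest. It is shown that the best reduction factor for the error in the objective that one sweep can guarantee, for all $q$ and all starting points, is exactly $\cos^2\theta$. An optimal sweep is constructed. No prescribed sequence of $k$ forward and backward sweeps can guarantee less than $\cos^{2k}\theta$ throughout the class of matrices with angle $\theta$. For Toeplitz matrices generated by a symbol, a rate independent of the dimension is attainable if and only if the symbol is a Muckenhoupt $A_2$ weight. For discrete fractional Laplacians of order strictly between $-1$ and $1$, an explicit $K$ gives a rate independent of the grid. When the order is positive, the number of sweeps needed by stationary projected SOR grows at least as a power of the grid size.

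## 1. INTRODUCTION

Let $M$ be a symmetric positive definite matrix of order $n\ge2$, and let $q\in R^n$. The linear complementarity problem

$$Mx+q\ge0,\qquad x\ge0,\qquad x^T(Mx+q)=0 \tag{1}$$

has a unique solution $\bar x$, which minimizes $f(x)=\frac12x^TMx+q^Tx$ over $x\ge0$. We measure the error of a point $x\ge0$ by

$$\Delta(x)=f(x)-f(\bar x)\ \ge\ \tfrac12(x-\bar x)^TM(x-\bar x).$$

Mangasarian [11] unified the projected relaxation methods for (1) in one iteration, Algorithm 1 below. It involves two relaxation factors, a positive diagonal matrix $E$ and a strictly triangular matrix $K$. His specific algorithms take $K=0$ (Jacobi) or a triangular part of $M$ (successive over-relaxation, SOR). His convergence theorems, however, allow any $K$ satisfying a definiteness condition. We ask which $K$ is best, and how much is gained by using it.

Linear convergence for general $K$ follows from the work of Luo and Tseng [10]. Work on optimal parameters has dealt mainly with the relaxation factor [3,15] and with diagonal scaling [13]. The resulting general bounds depend on a condition number, and those for SOR carry additional logarithmic factors in $n$ [12]. Optimal triangular preconditioners have been studied for linear equations [9], but they act by a change of variables which does not preserve the orthant. We know of no earlier determination of the best $K$.

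The answer involves a quantity other than a condition number. For $1\le p<n$ let $V_p$ be the span of the first $p$ coordinate vectors and $W_p$ the span of the others. Put

$$\gamma_p=\max_{0\ne u\in V_p,\ 0\ne v\in W_p}\frac{u^TMv}{\|u\|_M\|v\|_M},\qquad \gamma=\max_p\gamma_p=\cos\theta,\qquad 0<\theta\le\frac\pi2 . \tag{2}$$

Here $\gamma_p$ is the constant of the strengthened Cauchy–Schwarz inequality [5]. For linear equations, $\gamma_p^2$ is the factor by which the two-block Gauss–Seidel method, with exact solution of both blocks, reduces the error in one step.

Theorem 1 shows that the best factor for one sweep of Algorithm 1 is exactly $\gamma^2$. Thus a method which updates one unknown at a time, without knowledge of the active constraints, can match the slowest of the $n-1$ exact two-block methods, and can do no better. Theorem 2 gives, for every $M$, a lower bound for runs whose parameters are chosen adaptively. Theorem 3 shows that repeating the optimal sweep is minimax optimal among prescribed sequences of sweeps, including sequences that change direction as symmetric SOR does.

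Section 3 treats Toeplitz matrices, which arise in contact problems [14]. Theorem 4 characterizes the symbols that admit a rate independent of $n$. Theorem 5 gives an explicit $K$ for fractional Laplacians in any space dimension, and Theorem 6 shows that no choice of fixed relaxation factors can replace it when the order is positive. Corollary 2 covers contact with an elastic half-space, where $O(\log^2m)$ sweeps on an $m\times m$ grid reduce the error by a fixed factor.

Several of the tools are borrowed. The minimization of a matrix norm underlying Theorem 1 is an instance of Arveson's distance formula [1], and we carry it out by the band extension of Dym and Gohberg [4]. The accumulation of angles in Theorem 2 comes from lower bounds for quantum search [2,16]. The determinant argument in Theorem 3 is in the spirit of Kahan's bound for SOR (see [15]). The approximation of a weight by an analytic function in Section 3 is the device of Helson and Szegő [7].

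Our notation is as follows. Matrices and vectors are real, $e$ is the vector of ones, and $x_+$ has components $\max\{0,x_j\}$. Submatrices are indicated by sets of subscripts. We write $X\preceq Y$ if $Y-X$ is positive semidefinite, $\langle u,v\rangle=u^TMv$, and $\|u\|_M=\langle u,u\rangle^{1/2}$. The same symbol denotes the induced matrix norm, while $\|\cdot\|$ is the Euclidean or spectral norm. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$.

## 2. THE OPTIMAL GENERAL ALGORITHM

We first recall the iteration of [11].

**Algorithm 1** Let $x^0\ge0$. A *sweep* takes $x=x^i$ to $x^+=x^{i+1}$, where

$$x^+=\lambda\big(x-\omega E(Mx+q+K(x^+-x))\big)_++(1-\lambda)x. \tag{3}$$

Here $0<\lambda\le1$, $\omega>0$, and $E$ is a positive diagonal matrix. The matrix $K$ is strictly lower triangular (a forward sweep) or strictly upper triangular (a backward sweep). With $B=(\lambda\omega E)^{-1}+K$, it is required that

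$$P=B+B^T-M\quad\text{be positive definite.} \tag{4}$$

The parameters may change from one sweep to the next.

**Remark 1** Condition (4) is condition (6) of [11] for a single sweep. A triangular $B$ satisfying (4) has a positive diagonal, so it arises from exactly one sweep with $\lambda=\omega=1$. We call this *the sweep with matrix $B$*.

The *factor* of a prescribed sequence of $k$ sweeps is the supremum of $\Delta(x^k)/\Delta(x^0)$ over all $q$ and all $x^0\ge0$ with $x^0\ne\bar x$.

The optimal sweep is obtained by completing a matrix of order $2n$.

**Algorithm 2** Let $\gamma\le c<1$, and set

$$Z=\begin{pmatrix}cM&N^T\\N&cM\end{pmatrix},\qquad N_{jl}=M_{jl}\ \text{ for } j<l.$$

Determine the remaining entries of $N$ row by row. For $j=1,\dots,n$, let $T=\{j+1,\dots,n+j-1\}$, find a solution $b$ of $Z_{TT}\,b=Z_{T,n+j}$, and put

$$N_{jl}=Z_{lT}\,b,\qquad l=1,\dots,j.$$

Then repeat the sweep with the lower triangular matrix $B=(M-N)/(1-c^2)$.

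**Theorem 1** Every sweep of Algorithm 1 has factor at least $\gamma^2$. Algorithm 2 is well defined, its matrix $B$ satisfies (4), and

$$\Delta(x^i)\le c^{2i}\Delta(x^0)\qquad\text{for all } q,\ x^0\ge0 \text{ and } i.$$

In particular, the least factor of a sweep is $\gamma^2$, and it is attained with $c=\gamma$.

The proof uses four lemmas. With a nonsingular $B$ we associate

$$H=I-B^{-1}M,\qquad A=M^{-1/2}BM^{-1/2},\qquad \hat H=M^{1/2}HM^{-1/2}=I-A^{-1}.$$

Then $\|H\|_M=\|\hat H\|$ and

$$I-\hat H^T\hat H=A^{-T}M^{-1/2}PM^{-1/2}A^{-1}. \tag{5}$$

Hence (4) is equivalent to $\|H\|_M<1$.

**Lemma 1** Let $y=x^+-x$ and $r=By+Mx+q$.

(a) Equation (3) is equivalent to $\lambda x+y\ge0$, $r\ge0$, $r^T(\lambda x+y)=0$.

(b) The factor of $k$ prescribed sweeps is at least $\|H_k\cdots H_1\|_M^2$.

(c) If $x>0$ and $M\bar x+q=0$, then $x^+-\bar x=(I-\tilde B^{-1}M)(x-\bar x)$ for some $\tilde B$ that differs from $B$ by a nonnegative diagonal matrix.

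*Proof* (a) Put $z=\lambda x+y=x^+-(1-\lambda)x$. Equation (3) reads $z=(z-\lambda\omega Er)_+$. Componentwise this says that $z_j\ge0$, $r_j\ge0$ and $z_jr_j=0$.

(b) Take $q=-\tau Me$ with $\tau>0$, so that $\bar x=\tau e$ and $\Delta(x)=\frac12\|x-\bar x\|_M^2$. Fix any vector $z$ and consider the points $x^i=\bar x+H_i\cdots H_1z$. They give $r=0$ at each step, and their differences do not depend on $\tau$. For large $\tau$ they are nonnegative and satisfy (a). Since (3) determines $x^+$ uniquely, one component at a time, they are the iterates.

(c) Let $\Gamma$ be diagonal with $\Gamma_{jj}=r_j/(\lambda x_j)\ge0$. By (a), $r_j>0$ implies $y_j=-\lambda x_j$. Hence $\Gamma y=-r$, that is, $(B+\Gamma)y=-M(x-\bar x)$. The matrix $\tilde B=B+\Gamma$ satisfies (4) and is therefore nonsingular. □

**Lemma 2** For $0\le c<1$ and any square $B$, the following are equivalent, and they imply (4).

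(a) $B$ is nonsingular and $\|H\|_M\le c$.

(b) $(1-c^2)B^TM^{-1}B+M\preceq B+B^T$.

(c) $|u^T(M-(1-c^2)B)v|\le c\|u\|_M\|v\|_M$ for all $u,v$.

If they hold and $\alpha M\preceq M'\preceq\beta M$ with $\alpha>0$, then they hold for $M'$, $\beta B$ and $c'$, where $1-c'^2=(\alpha/\beta)(1-c^2)$.

*Proof* Statement (b) says that

$$Q=(1-c^2)A^TA+I-A-A^T\preceq0,$$

which forces $A$ to be nonsingular. Statement (a) says that $(A-I)^T(A-I)\preceq c^2A^TA$, and this is again $Q\preceq0$. Statement (c) says that $\|I-(1-c^2)A\|\le c$, and

$$(I-(1-c^2)A)^T(I-(1-c^2)A)-c^2I=(1-c^2)Q.$$

This proves the equivalence, and (4) follows from (5). Finally, $M'^{-1}\preceq\alpha^{-1}M^{-1}$ gives

$$(1-c'^2)\beta^2B^TM'^{-1}B+M'\preceq\beta\big((1-c^2)B^TM^{-1}B+M\big)\preceq\beta(B+B^T).\qquad\square$$

The next lemma shows that, when $\lambda=1$, the constraints cost nothing.

**Lemma 3** If $B$ is triangular and satisfies (4), the sweep with matrix $B$ has factor $\|H\|_M^2$.

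*Proof* Let $c=\|H\|_M$. By Lemma 1(b) only the upper bound is needed. Put $g=(M-B)y$, so that $\nabla f(x^+)=r+g$. Lemma 1(a) gives $r\ge0$ and $r^Tx^+=0$. Expanding $f$ about $x^+$, we obtain

$$f(x)-f(x^+)=r^Tx+\tfrac12y^TPy\ \ge\ \tfrac12y^TPy$$

and

$$f(\bar x)-f(x^+)=r^T\bar x+g^T(\bar x-x^+)+\tfrac12\|\bar x-x^+\|_M^2\ \ge\ -\tfrac12g^TM^{-1}g.$$

Now $g^TM^{-1}g=y^TB^TM^{-1}By-y^TPy$. By Lemma 2(b), therefore, $(1-c^2)g^TM^{-1}g\le c^2y^TPy$. The three inequalities give

$$(1-c^2)\Delta(x^+)\le c^2\big(\Delta(x)-\Delta(x^+)\big),$$

which is $\Delta(x^+)\le c^2\Delta(x)$. □

**Lemma 4** There are vectors $\varphi,\psi$ with $\|\varphi\|_M=\|\psi\|_M=1$ and $\langle\varphi,\psi\rangle=\gamma$ such that

$$\langle H\varphi,\psi\rangle=\gamma\ \text{ for every nonsingular lower triangular } B,$$

$$\langle H\psi,\varphi\rangle=\gamma\ \text{ for every nonsingular upper triangular } B.$$

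*Proof* Choose $p$ and vectors $u\in V_p$, $v\in W_p$ of unit $M$-norm with $\langle u,v\rangle=\gamma$. By maximality, $\gamma u$ is the $M$-orthogonal projection of $v$ on $V_p$, and $\gamma v$ is that of $u$ on $W_p$. Put

$$\varphi=\frac{v-\gamma u}{\sin\theta},\qquad\psi=\frac{\gamma v-u}{\sin\theta}.$$

These are unit vectors with $\langle\varphi,\psi\rangle=\gamma$. They are $M$-orthogonal to $V_p$ and $W_p$ respectively, so $M\varphi\in W_p$ and $M\psi\in V_p$.

If $B$ is lower triangular, then $B^{-1}M\varphi\in W_p$. This vector is $M$-orthogonal to $\psi$, whence $\langle H\varphi,\psi\rangle=\langle\varphi,\psi\rangle$. If $B$ is upper triangular, use $B^{-1}M\psi\in V_p$ in the same way. □

*Proof of Theorem 1* Lemma 4 gives $\|H\|_M\ge\gamma$ for every sweep, and the lower bound follows from Lemma 1(b).

For the construction, note that Lemma 2(c) holds for $B=(M-N)/(1-c^2)$ exactly when $Z\succeq0$. By Lemmas 2 and 3 it suffices to show that Algorithm 2 produces such a $Z$.

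The entries prescribed at the start are those at distance at most $n-1$ from the diagonal of $Z$. For $0<p<n$, the principal submatrix with indices $p+1,\dots,p+n$ is

$$\begin{pmatrix}cM_{JJ}&M_{JL}\\M_{LJ}&cM_{LL}\end{pmatrix},\qquad L=\{1,\dots,p\},\quad J=\{p+1,\dots,n\}. \tag{6}$$

It is positive semidefinite because $\gamma_p\le c$. For $p=0$ and $p=n$ the corresponding submatrix is $cM$.

Suppose that the leading principal submatrix $Z'$ of order $n+j-1$ has been completed and is positive semidefinite. This is true for $j=1$. The submatrix with indices $T\cup\{n+j\}$ is one of those just considered. Hence the equation for $b$ is solvable, and

$$\xi=Z_{n+j,n+j}-b^TZ_{TT}b\ge0.$$

Let $\tilde b\in R^{n+j-1}$ be $b$ extended by zeros. The algorithm makes the new column, above the diagonal, equal to $Z'\tilde b$. The quadratic form of the enlarged matrix at $(z,\zeta)$ is therefore

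$$(z+\zeta\tilde b)^TZ'(z+\zeta\tilde b)+\xi\zeta^2\ge0.$$

Induction on $j$ gives $Z\succeq0$. □

**Remark 2** Let $\kappa$ be the condition number of any diagonal scaling of $M$. The corresponding optimally relaxed Jacobi sweep is one of the competitors in Theorem 1, so $\gamma\le(\kappa-1)/(\kappa+1)$. Section 3 shows that $\gamma$ can stay away from $1$ when every diagonal scaling is ill conditioned. Lemma 2(c) is inherited by principal submatrices. Hence, with $c=\gamma$, the spectral radius that governs the final phase of the iteration in [11, Theorem 4] is at most $\gamma$ for every active set.

**Remark 3** The matrix $B$ is independent of $q$ and is in general dense. If $c>\gamma$, the matrices $Z_{TT}$ are positive definite, and consecutive ones differ by deleting one row and column and appending another. Updating a Cholesky factor then gives $B$ in $O(n^3)$ operations, after which each sweep costs $O(n^2)$.

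We next ask what can be gained by varying the parameters. The first bound allows them to depend on $q$ and on the iterates.

**Theorem 2** For every $M$ there are $q$ and $x^0\ge0$, $x^0\ne\bar x$, such that every run of Algorithm 1 satisfies

$$\Delta(x^k)\ge\cos^2(2k\theta)\,\Delta(x^0)\qquad\text{whenever } 2k\theta\le\pi/2.$$

If the direction of the first sweep is fixed in advance, $2k$ may be replaced by $2k-1$ in both places.

*Proof* For $\|z\|_M\le1$ and $\|u\|_M=1$, put $\angle(z,u)=\arccos\langle z,u\rangle$. We claim that if $\|H\|_M\le1$ and $\|v\|_M=1$, then

$$\angle(Hz,v)\le\angle(z,u)+\angle(Hu,v). \tag{7}$$

To see this, use coordinates in which $M=I$, and let $D=(I-H^TH)^{1/2}$. The vectors

$$\big(Hz,\ Dz,\ (1-\|z\|^2)^{1/2}\big),\qquad(Hu,\ Du,\ 0),\qquad(v,\ 0,\ 0)$$

have unit length, and (7) is the triangle inequality for the angles between them.

Choose $\tau$ so large that the ellipsoid $\|x-\tau e\|_M\le1$ lies in the open positive orthant. Let $q=-\tau Me$, $x^0=\tau e+\varphi$ and $z^i=x^i-\tau e$. By Lemma 1(c) and induction, the iterates stay in the ellipsoid and $z^{i+1}=\tilde H_iz^i$. Here $\tilde H_i$ belongs to a triangular matrix satisfying (4).

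Let $\alpha_i$ be the smaller of $\angle(z^i,\varphi)$ and $\angle(z^i,\psi)$. By (7) with $H=I$, both angles are at most $\alpha_i+\theta$. By Lemma 4 and (7), $\alpha_{i+1}\le\alpha_i+2\theta$ for either direction of sweep. Since $\alpha_0=0$ and $\|z^k\|_M\ge\cos\alpha_k$, the first assertion follows.

If the first sweep is forward, then $\alpha_1\le\theta$. If it is backward, the same holds on starting from $\tau e+\psi$. □

**Corollary 1** Let $k(M)$ be the least $k$ such that, for every $q$ and $x^0\ge0$, some run of $k$ sweeps gives $\Delta(x^k)\le\frac14\Delta(x^0)$. Then

$$\frac{\pi}{6\theta}\le k(M)\le\Big\lceil\frac{\log4}{\sin^2\theta}\Big\rceil .$$

The upper bound is achieved by Algorithm 2 with $c=\gamma$.

For prescribed sequences of sweeps, the estimate of Theorem 1 cannot be improved in terms of $\gamma$ alone.

**Theorem 3** Let $0<a<1$ and $M_{jl}=a^{|j-l|}$. Then $\gamma=a$, and every prescribed sequence of $k<n$ sweeps, in any directions, has factor at least

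$$a^{2k(n-1)/(n-k)}.$$

Consequently, for each $k$, the supremum of the least factor of $k$ prescribed sweeps, over all positive definite matrices of all orders with $\gamma=a$, is exactly $a^{2k}$.

*Proof* For $u\in V_p$ and $v\in W_p$ we have $u^TMv=a\,(Mu)_p(Mv)_{p+1}$. Since $M$ has unit diagonal, $|(Mu)_p|\le\|u\|_M$ and $|(Mv)_{p+1}|\le\|v\|_M$. Equality holds for the $p$-th and $(p+1)$-st coordinate vectors. Thus $\gamma_p=a$.

The matrix $G=M^{-1}$ is tridiagonal with off-diagonal entries $-a/(1-a^2)$, and $\det M=(1-a^2)^{n-1}$. Let $X$ and $Y$ consist of the first and the last $n-1$ columns of $G^{1/2}$. By Cramer's rule,

$$\det X^TX=\det Y^TY=(1-a^2)^{-(n-1)}.$$

We have $G^{1/2}\hat HG^{1/2}=G-B^{-1}$. If $B$ is lower triangular, it follows that $X^T\hat HY$ is triangular with diagonal entries $-a/(1-a^2)$. If $B$ is upper triangular, the same is true of $Y^T\hat HX$. In either case the determinant is at most

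$$\sigma_1(\hat H)\cdots\sigma_{n-1}(\hat H)\,(\det X^TX\,\det Y^TY)^{1/2}$$

in absolute value. Therefore

$$\sigma_1(\hat H)\cdots\sigma_{n-1}(\hat H)\ge a^{n-1}.$$

Obtain $J_i$ from $\hat H_i$ by replacing its smallest singular value by $1$. Then $\|J_i\|\le1$, $|\det J_i|\ge a^{n-1}$, and $J_i-\hat H_i$ has rank at most one. The product $J=J_k\cdots J_1$ thus differs from $\hat H_k\cdots\hat H_1$ by a matrix of rank at most $k$. Hence

$$\|\hat H_k\cdots\hat H_1\|\ge\sigma_{k+1}(J)\ge|\det J|^{1/(n-k)}\ge a^{k(n-1)/(n-k)},$$

where the middle inequality uses $\|J\|\le1$. Lemma 1(b) gives the stated bound. The last assertion follows from Theorem 1 on letting $n\to\infty$. □

**Remark 4** For an individual matrix, a long run may do better than $\gamma^{2k}$. We do not determine where $k(M)$ lies between the two bounds of Corollary 1.

## 3. SPECIFIC ALGORITHMS

We now apply these results to Toeplitz matrices. Let $\Omega$ be a set of $n$ points of $\mathbb Z^d$, and let $\operatorname{av}$ denote the mean over $t\in[-\pi,\pi]^d$. For an integrable function $w$ with $w(-t)=\overline{w(t)}$, define

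$$T_\Omega(w)_{jl}=\operatorname{av}\big(w(t)e^{-i(j-l)\cdot t}\big),\qquad j,l\in\Omega.$$

With $F_x(t)=\sum_lx_le^{il\cdot t}$ we have

$$u^TT_\Omega(w)v=\operatorname{av}\big(wF_v\overline{F_u}\big). \tag{8}$$

If $w\ge0$ and $w$ is not almost everywhere zero, then $T_\Omega(w)$ is positive definite.

Consider first $d=1$, and write $T_n(w)$ when $\Omega=\{1,\dots,n\}$. Recall that $w$ is an $A_2$ weight if the product of the means of $w$ and $1/w$ over an arc of the circle is bounded independently of the arc.

**Theorem 4** Let $w\ge0$ be even, integrable and not almost everywhere zero. The following are equivalent.

(a) $w$ is an $A_2$ weight.

(b) There is $c<1$ such that, for every $n$, some sweep for $T_n(w)$ has factor at most $c^2$.

(c) The numbers $k(T_n(w))$ of Corollary 1 are bounded.

*Proof* By Theorem 1 and Corollary 1, each of (b) and (c) is equivalent to $\sup_n\gamma(T_n(w))<1$. By (8) and translation invariance, this supremum is the cosine of the angle in $L^2(w)$ between the trigonometric polynomials with frequencies $\le0$ and those with frequencies $>0$. Complex coefficients give the same value as real ones, because the matrices are real. By the theorems of Helson and Szegő [7] and of Hunt, Muckenhoupt and Wheeden [8], this angle is positive if and only if $w$ is an $A_2$ weight. □

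An $A_2$ weight may have zeros and singularities, so the matrices in Theorem 4 need not be well conditioned. The basic examples are the symbols of the discrete fractional Laplacians of order $2s$. In $d$ dimensions these are

$$w_s=\rho^{2s},\qquad\rho(t)^2=\sum_{\nu=1}^d|1-e^{it_\nu}|^2 .$$

For them the completion in Algorithm 2 can be replaced by a formula. Define $\eta=\eta(t_2,\dots,t_d)\in(0,1]$ and the constant $\chi\ge1$ by

$$\eta+\eta^{-1}=2+\sum_{\nu=2}^d|1-e^{it_\nu}|^2,\qquad\chi+\chi^{-1}=4d-2.$$

Then

$$\chi^{-1}\le\eta\le1,\qquad\rho^2=\eta^{-1}|1-\eta e^{it_1}|^2. \tag{9}$$

**Algorithm 3** Let $|s|<\frac12$, and suppose that $\alpha T_\Omega(w_s)\preceq M\preceq\beta T_\Omega(w_s)$ with $\alpha>0$. Order $\Omega$ so that the first coordinate is nondecreasing. Repeat the sweep with matrix

$$B=\frac{\beta\max\{1,\chi^s\}}{\cos\pi s}\,T_\Omega(h),\qquad h=(1-\eta e^{it_1})^{2s},$$

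where the principal branch is taken.

**Theorem 5** The matrix $B$ of Algorithm 3 is lower triangular and satisfies (4). For every finite $\Omega$, its sweep has factor at most

$$1-\frac\alpha\beta\,\chi^{-|s|}\cos^2\pi s.$$

In particular, for $d=1$ and $M=T_n(w_s)$ the factor is at most $\sin^2\pi s$, with

$$B_{jl}=\frac{(-1)^{j-l}}{\cos\pi s}\binom{2s}{j-l},\qquad j\ge l.$$

*Proof* The function $h$ is integrable because $2s>-1$. Its Fourier series in $t_1$ is

$$\sum_{\ell\ge0}\binom{2s}{\ell}(-\eta)^\ell e^{i\ell t_1},$$

and the term $\ell=0$ is the constant $1$. Hence $T_\Omega(h)_{jl}$ vanishes if $j_1<l_1$ and equals $\delta_{jl}$ if $j_1=l_1$. Thus $B$ is lower triangular.

Since $1-\eta e^{it_1}$ has nonnegative real part, $|\arg h|\le\pi|s|$. It follows that

$$\big|\,|h|-h\cos\pi s\,\big|^2=|h|^2\big(1-2\cos\pi s\,\cos(\arg h)+\cos^2\pi s\big)\le|h|^2\sin^2\pi s.$$

By (8) and the Cauchy–Schwarz inequality, Lemma 2(c) holds with $T_\Omega(|h|)$ in place of $M$, with $T_\Omega(h)/\cos\pi s$ in place of $B$, and with $c=|\sin\pi s|$.

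By (9), $w_s=\eta^{-s}|h|$, so

$$\alpha\min\{1,\chi^s\}\,T_\Omega(|h|)\preceq M\preceq\beta\max\{1,\chi^s\}\,T_\Omega(|h|).$$

The last part of Lemma 2 and Lemma 3 complete the proof. When $d=1$ we have $\eta=\chi=1$. □

In one dimension $B$ is a multiple of the Grünwald–Letnikov matrix. The two-sided fractional difference in $M$ is thus split by a one-sided difference of the same order.

The limiting orders $\pm1$ cost only a logarithmic factor. From now on $\Omega=\{1,\dots,m\}^d$ with $m\ge3$, and $C$ denotes positive constants independent of $m$.

**Corollary 2** Let $M=T_\Omega(w)$, where $w$ is even and lies between two positive multiples of $\rho$, or of $\rho^{-1}$. In the second case let $d\ge2$. Put $\delta=1/\log m$, and take $s=(1-\delta)/2$ in the first case and $s=-(1-\delta)/2$ in the second. Then Algorithm 3, with a suitable $\beta$ independent of $m$, has factor at most $1-1/(C\log^2m)$.

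*Proof* We have $\cos\pi s=\sin(\pi\delta/2)\ge\delta$. By Theorem 5 it suffices to show that $T_\Omega(\rho^{\pm1})$ and $T_\Omega(w_s)$ bound each other up to constants independent of $m$. We use (8) and $2|t|/\pi\le\rho\le2\sqrt d$.

In the first case, $\rho\le2\sqrt d\,\rho^{1-\delta}$ and $\rho^{1-\delta}\le3(\rho+1/m)$. For fixed $t_2,\dots,t_d$, the function $|F_x|^2$ is at most $m$ times its mean in $t_1$. The region $|t_1|\le\pi/(2m)$ therefore carries at most half of $\operatorname{av}|F_x|^2=\|x\|^2$. Outside this region $\rho\ge1/m$. Hence $\|x\|^2/m\le2\operatorname{av}(\rho|F_x|^2)$, which gives the required bound.

In the second case, $\rho^{-1+\delta}\le2\sqrt d\,\rho^{-1}$. Where $\rho\ge m^{-d}$ we also have $\rho^{-1}\le3^d\rho^{-1+\delta}$. The integral of $\rho^{-1}$ over the remaining region is at most $Cm^{-d(d-1)}\le Cm^{-d}$, and $|F_x|^2\le m^d\|x\|^2$. That region therefore contributes at most $C\|x\|^2$. This is at most $C\operatorname{av}(\rho^{-1+\delta}|F_x|^2)$, because $\rho^{-1+\delta}\ge1/(2\sqrt d)$. □

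**Remark 5** Frictionless contact with an elastic half-space leads to the kernel $1/|x|$ in the plane. For piecewise constant pressures on a square grid, the symbol of the Galerkin matrix is a multiple of

$$\sum_{k\in\mathbb Z^2}\frac{S(t+2\pi k)}{|t+2\pi k|},\qquad S(t)=\prod_{\nu=1}^2\Big(\frac{\sin(t_\nu/2)}{t_\nu/2}\Big)^2.$$

The term $k=0$ is comparable to $\rho^{-1}$. The sum of the others is bounded, since $\sum_kS(t+2\pi k)=1$. Corollary 2 thus gives $\Delta(x^k)\le\varepsilon\Delta(x^0)$ after $O(\log^2m\,\log(1/\varepsilon))$ sweeps, whatever the contact region. The condition number here is of order $m$, so the standard bound for the accelerated projected gradient method is $O(m^{1/2}\log(1/\varepsilon))$.

**Remark 6** If $M$ is Toeplitz and the entries of $M$ and $B$ have been tabulated, a sweep of Algorithm 3 on the cube costs $O(n\log^2n)$ operations. One computes $Mx$ by the fast Fourier transform, sweeps over the first half of the values of $j_1$, adds their effect on the second half by one convolution, and proceeds recursively as in [6].

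We conclude by showing that the freedom in $K$ is responsible for these rates.

**Theorem 6** Let $0<s<\frac12$ and $M=T_\Omega(w_s)$, with the unknowns in any order. Suppose that $k$ repetitions of one sweep of Algorithm 1 have factor at most $\frac14$.

(a) If $K=0$, then $k\ge m^{2s}/C$.

(b) If $K$ is the strictly lower or upper triangular part of $M$, then $k\ge m^s/C$.

The constant depends only on $s$ and $d$, and not on $\lambda$, $\omega$, $E$ or the order.

*Proof* By Lemma 1(b), $\|\hat H^k\|\le\frac12$. Since $\|\hat H\|<1$, we have $\|A\|=\|\sum_{i\ge0}\hat H^i\|\le2k$. Also $w_s\le\sum_\nu|t_\nu|^{2s}$, so (8) gives

$$e^TMe\le Cm^{d-1}\int_0^\pi t^{2s}\min\{m^2,\pi^2t^{-2}\}\,dt\le Cnm^{-2s}.$$

Consequently

$$e^TBe\le2k\,e^TMe\le Cknm^{-2s}. \tag{10}$$

(a) Here $B$ is diagonal, and (4) gives $B_{jj}>\frac12M_{jj}=\frac12\operatorname{av}w_s$. The assertion follows from (10).

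(b) Here $P$ is diagonal and positive, so $\operatorname{tr}P=e^TPe\le2e^TBe$. By (8) and the Cauchy–Schwarz inequality, $x_j^2\le\mu\,x^TMx$ for all $x$, where $\mu=\operatorname{av}(1/w_s)<\infty$. Hence $(M^{-1})_{jj}\le\mu$. Summing (5) along the powers of $\hat H$ gives

$$I-(\hat H^k)^T\hat H^k=\sum_{i=0}^{k-1}(A^{-1}\hat H^i)^TM^{-1/2}PM^{-1/2}(A^{-1}\hat H^i).$$

Now $\|A^{-1}\hat H^i\|\le\|I-\hat H\|\le2$. Taking traces and using (10), we find

$$\tfrac34n\le4k\operatorname{tr}(PM^{-1})\le4k\mu\operatorname{tr}P\le Ck^2nm^{-2s}.\qquad\square$$
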